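# A Perron–Frobenius Theorem and the Exact Stability Threshold for Random Linear Complementarity Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Discrete-Time Linear Complementarity System (DLCS) couples a linear recursion to a Linear Complementarity Problem (LCP). It has exponentially many modes, and a state may have several successors. We determine the global dynamics of a large DLCS with Gaussian coefficients. With high probability the system has an invariant ray, and every nonzero trajectory enters a narrow cone around this ray within a number of steps independent of the dimension. From then on, each step multiplies the norm by nearly the same explicit constant $r$. The system is therefore exponentially stable if $r<1$, and all of its nonzero trajectories diverge if $r>1$. No positivity of the coefficients or uniqueness of LCP solutions is assumed. We also obtain the exact stability threshold of the corresponding continuous-time Linear Complementarity System (LCS), and show that time-stepping preserves it for an explicit range of steps.

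## 1 Introduction

In a Discrete-Time Linear Complementarity System (DLCS), the state is advanced by a linear map whose input solves a complementarity problem:
$$x_{k+1}=Ax_k+C\lambda_k,\qquad 0\le \lambda_k\perp Dx_k+F\lambda_k\ge 0. \tag{1}$$
Here $x_k\in\mathbb R^{n_x}$ and $\lambda_k\in\mathbb R^{n_c}$. Such recursions arise when a time-stepping scheme is applied to a continuous-time Linear Complementarity System (LCS), as in the simulation of circuits and mechanical contact [17].

Raghunathan and Linderoth [18] gave sufficient conditions for the stability of (1) using Lyapunov functions that are quadratic in $x$ or in $(x,\lambda)$. Their conditions follow the continuous-time theory of Çamlibel, Pang and Shen [6], but allow $F$ to be any matrix that is both Q and R$_0$. Trajectories then need not be unique. The conditions are tested by solving nonconvex mixed-integer programs, which becomes slow on large instances, and a failed test does not imply instability. The comparison with the LCS in [18] is restricted to P-matrices and to quadratic certificates. There is little hope of a criterion for all data: ReLU networks can be written as complementarity constraints [2], and stability under ReLU network feedback is undecidable [12].

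For linear systems, a classical alternative is to ask how a typical large system behaves [14]. We ask this question for (1). Call a random matrix with $m$ rows *normalized Gaussian* if its entries are independent $N(0,1/m)$ variables. Let
$$A=\sigma_AG_A,\qquad C=\sigma_CG_C,\qquad D=\sigma_DG_D,\qquad F=I+\sigma_FG_F, \tag{2}$$
where $G_A,G_C,G_D,G_F$ are independent and normalized Gaussian. The numbers $\sigma_A,\sigma_C,\sigma_D>0$ and $\sigma_F\ge0$ are fixed. We let $n=n_x\to\infty$ with $n_c/n_x\to\kappa\in(0,\infty)$. For $\sigma_F<\sqrt2$, define
$$\ell=\frac{\sigma_D}{\sqrt{2-\sigma_F^2}},\qquad r=\sqrt{\sigma_A^2+\sigma_C^2\ell^2}. \tag{3}$$

Mean-field calculations suggest these constants. Such calculations go back to [20] for random neural networks, give a threshold for ReLU networks [21], and predict a transition at $\sqrt2$ for random Lotka–Volterra equilibria [5]. It is also known that two fixed inputs become aligned as they pass through independent wide ReLU layers [9, 11]. These approaches describe typical states. Stability in the sense of [18] concerns every initial state, every selection of LCP solutions, and an infinite horizon. In particular, it concerns states chosen with knowledge of the matrices. The distinction is real already for $x_{k+1}=Ax_k$. A typical state grows at rate $\sigma_A$, but the eigenvalues fill a disc [3], so other states have rates throughout $[0,\sigma_A]$.

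This paper contains three results.

First, in §3 we obtain a Gaussian comparison inequality that controls each column of a matrix equation separately. The one-column inequality is due to Gordon [10], and a version for several independent matrices appears in [1]. Bosch [4] recently proved an asymptotic matrix version by showing that a skew-symmetric overlap term vanishes. In that version the Gram matrix of the dual variable is optimized outside the min–max. We need a columnwise form, which we prove in Appendix A from Talagrand's positivity principle [15]. The idea that a small perturbation makes overlap matrices symmetric comes from spin glass theory [16].

Second, in §4 we prove the main theorem. Once complementarity is present, however weak the coupling, the interval of growth rates collapses to the point $r$. All nonzero trajectories also approach a narrow cone around one invariant ray. This is the conclusion of a Perron–Frobenius theorem, but without the order-preservation hypothesis of that theory [13]. We are not aware of an earlier result of this kind. The theorem covers all $\sigma_F<\sqrt2$, and we show that $F$ ceases to be a Q-matrix beyond this value.

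Third, in §5 we show that the associated LCS and its time-stepping schemes have the same stability threshold. This concerns stability itself, and includes a range in which $F$ is not a P-matrix.

*Notation.* For a vector $v$, the positive and negative parts are $v^+$ and $v^-$, so that $v=v^+-v^-$. We put $\hat v=v/\|v\|$ and $\hat0=0$. Parentheses $(x,y)$ denote vertical stacking. The $t$-th column of $Y$ is $[Y]_t$, and $|Y|=(Y^TY)^{1/2}$. For matrices, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. The letters $c,M$ denote positive constants independent of $n$.

## 2 Background

### 2.1 Linear Complementarity Problem (LCP)

Two vectors $\lambda,w$ are *complementary* if $\lambda,w\ge0$ and $\lambda^Tw=0$. The set $\mathrm{SOL}(q,F)$ consists of all $\lambda$ complementary to $q+F\lambda$. The matrix $F$ is a Q-matrix if this set is nonempty for every $q$, an R$_0$-matrix if $\mathrm{SOL}(0,F)=\{0\}$, and a P-matrix if the set is always a singleton [8].

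Real eigenvalues of a P-matrix are positive. The smallest real eigenvalue of $G_F$ tends to $-1$ in probability [19]. Thus, for $\sigma_F>1$, the matrix $F$ in (2) is w.h.p. not a P-matrix.

We will use the maps
$$\Psi_{t,\alpha,\alpha'}(x,v)=\big(tx-\alpha Ax-\alpha'Cv^+,\ \ v^--Dx-Fv^+\big). \tag{4}$$
If the second component vanishes, then $v^+\in\mathrm{SOL}(Dx,F)$. A continuous positively homogeneous map is *proper* if it vanishes only at the origin. Its Brouwer degree is invariant under homotopies through such maps, and it is onto if the degree is nonzero.

### 2.2 Exponential Stability

The DLCS is *exponentially stable* if there are $M>0$ and $\mu\in(0,1)$ such that $\|x_k\|\le M\mu^k\|x_0\|$ along every trajectory. This is the strong notion used in [18]. For an LCS we require $\|x(t)\|\le M\mu^t\|x(0)\|$ for every absolutely continuous solution, on its interval of existence.

### 2.3 Gaussian Matrices

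Consider a matrix with both dimensions $O(n)$ and independent centered Gaussian entries of variance $O(1/n)$. We use two standard facts. Its operator norm has bounded expectation and is bounded by a constant w.h.p. Every function of the matrix that is $O(1)$-Lipschitz in the Frobenius norm has variance $O(1/n)$.

Let $g,g'$ be standard Gaussian variables with correlation $t=\cos\vartheta$, where $\vartheta\in[0,\pi]$. Integration in polar coordinates gives
$$K(t):=2\,\mathbb E[g^+g'^+]=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}, \tag{5}$$
$$\mathbb E\min(g^-,g'^+)^2=\frac2\pi\int_0^{\vartheta/2}\sin^2u\,du=\frac{\vartheta-\sin\vartheta}{2\pi}\ge\frac{\sin^3\vartheta}{40}. \tag{6}$$
The function $K$ is the arc-cosine kernel of [7]. It satisfies $K(1)=1$ and $K'(t)=1-\pi^{-1}\arccos t$. Hence $K$ is nondecreasing and 1-Lipschitz, and $K(t)-t$ is decreasing and positive on $[-1,1)$.

A sequence of matrices $\Xi$ is *regular* if, for both $\psi(a,b)=a^+b^+$ and $\psi(a,b)=\min(a^+,b^+)^2$,
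$$\sup_{\|u\|=\|u'\|=1}\Big|\sum_i\psi\big((\Xi u)_i,(\Xi u')_i\big)-\mathbb E\,\psi(\mathbf g^Tu,\mathbf g^Tu')\Big|\to0, \tag{7}$$
where $\mathbf g$ is a standard Gaussian vector. Applying (7) to $\pm u,\pm u'$ shows that $\|\Xi^T\Xi-I\|\to0$. For normalized Gaussian matrices with a fixed number of columns, (7) holds in probability by the uniform law of large numbers.

The last ingredient is Talagrand's positivity principle, in the uniform form given by Panchenko.

**Proposition 1** ([15, Theorem 1]). *For every $\epsilon>0$ there is $v>0$ with the following property. On the unit sphere of any Euclidean space there is a random function $g$, a mixture of centered Gaussian processes of variance at most $v^2$, such that*
$$\mathbb E\,\mu_g^{\otimes2}\{(z,z'):z^Tz'\le-\epsilon\}\le\epsilon$$
*for every probability measure $\mu$ on the sphere. Here $\mu_g$ is the probability measure proportional to $e^g\mu$.*

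## 3 A Columnwise Comparison Inequality

Put $G_1=[G_A\ G_C]$, $G_2=[G_D\ G_F]$, $m_1=n_x$, $m_2=n_c$ and $d=n_x+n_c$. A finite piece of a trajectory gives two matrix equations $P_j=G_jY_j$, with one column for each time step. This section provides a way to show that such equations have no solution in a prescribed set.

### 3.1 Auxiliary Solutions

**Theorem 1.** *Fix $N\in\mathbb N$ and $B,\eta>0$. There are $N'$ and $n_0$ such that the following holds for $n\ge n_0$. Let $\mathcal S$ be a nonempty deterministic set of tuples $(P_1,Y_1,P_2,Y_2)$, where $P_j\in\mathbb R^{m_j\times N}$ and $Y_j\in\mathbb R^{d\times N}$ have columns of norm at most $B$. Then*
$$\mathbb E\inf_{\mathcal S}\max_{j,t}\big\|[P_j-G_jY_j]_t\big\|\ \ge\ \mathbb E\inf_{\mathcal S}\max_{j,t}\Big(\big\|[P_j-Z_j|Y_j|]_t\big\|-\big\|H_j^T[Y_j]_t\big\|\Big)-\eta, \tag{8}$$
*where $Z_j\in\mathbb R^{m_j\times N}$ and $H_j\in\mathbb R^{d\times N'}$, $j=1,2$, are independent matrices with independent $N(0,1/m_j)$ entries.*

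The proof is in Appendix A. To apply the theorem, split
$$H_j=\Big(\sqrt{n_x/m_j}\,H_j^x,\ \sqrt{n_c/m_j}\,H_j^\lambda\Big),\qquad H^x=[H_1^x\ H_2^x],\qquad H^\lambda=[H_1^\lambda\ H_2^\lambda].$$
Then $[Z_1\ H^x]$ and $[Z_2\ H^\lambda]$ are normalized Gaussian. Put $\nu_1=1$ and $\nu_2=\nu=\sqrt\kappa$.

**Definition 1.** Let $\mathcal S_n$ be sets as in Theorem 1, possibly empty, with $N$ and $B$ fixed. An *auxiliary solution* consists of tuples in $\mathcal S_n$ and deterministic matrices $Z_j,H_j$, given along a subsequence of $n$, with two properties. The sequences $[Z_1\ H^x]$ and $[Z_2\ H^\lambda]$ are regular, and
$$\nu_j\|p-\zeta\|\le\|(H_j^x)^Ty^x\|+\nu\|(H_j^\lambda)^Ty^\lambda\|+o(1) \tag{9}$$
whenever $p$, $y=(y^x,y^\lambda)$ and $\zeta$ are corresponding columns of $P_j$, $Y_j$ and $Z_j|Y_j|$. The number of columns of $H_j$ may grow along the subsequence.

**Lemma 1.** *If there is no auxiliary solution, then there is $c>0$ such that w.h.p. every tuple in $\mathcal S_n$ satisfies $\max_{j,t}\|[P_j-G_jY_j]_t\|\ge c$.*

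*Proof.* Both infima in (8) are $O(1)$-Lipschitz functions of the Gaussian matrices, so both have variance $O(1/n)$. If the conclusion fails, the left side of (8) therefore tends to zero along a subsequence. For each integer $i$, apply Theorem 1 with $\eta=1/i$. For sufficiently large $n$ in the subsequence, some realization of $Z_j,H_j$ makes the infimum on the right less than $3/i$ and the errors in (7) less than $1/i$. Choose such an $n$ for each $i$, in increasing order, together with a tuple whose value is less than $3/i$. This gives an auxiliary solution. ∎

When studying an auxiliary solution, we pass to a subsequence along which the finitely many bounded scalars under discussion converge. Since $|Y_j|^2=Y_j^TY_j$, regularity gives, for columns in the same block $j$,
$$\zeta^T\zeta'=y^Ty'+o(1),\qquad \|\zeta^\pm\|^2=\tfrac12\|y\|^2+o(1). \tag{10}$$
If $y$ and $y'$ are unit vectors, it also gives
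$$2(\zeta^-)^T\zeta'^-=K(y^Ty')+o(1). \tag{11}$$

### 3.2 The Effect of Complementarity

Inequality (9) says that an output $p$ can differ from the Gaussian vector $\zeta$ only to the extent that the input is correlated with $H$. The next lemma bounds the correlation of the output with $H$ by this same difference. The cubic term in part (b) has no counterpart for linear systems and is the source of the main theorem.

**Lemma 2.** *Let $[Z\ H]$ be regular, let $u$ and $p$ be bounded sequences of vectors, and put $e=\|p-Zu\|$. The following hold up to terms $o(1)$.*

*(a) $\|H^Tp\|\le e$. If $\|u\|=1$, then also $\|H^T\hat p\|\le e$.*

*(b) Let $\lambda=p^-$ and $b=\|H^T\hat\lambda\|$. Then $2\|H^T\lambda\|^2\le e^2$. If $\|u\|=1$, then also*
$$b^2+b^3/40\le e^2.$$

*Proof.* We omit the terms $o(1)$. The first claim in (a) follows from $\|H^TZ\|\to0$ and $\|H\|\to1$. For the second, Bessel's inequality gives $e^2\ge1-(\hat p^TZu)^2\ge\|H^T\hat p\|^2$.

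For (b) we may assume $b>0$. Write $Zu=-sz$, where $s=\|u\|$ and $z$ is the image under $Z$ of a unit vector. Put $w=p^+$ and $a=\hat\lambda^Tz$, and let $S$ be the support of $\lambda$. The vector $w$ is nonnegative and vanishes on $S$, so
$$\|w\|^2+2s\,w^Tz\ge-s^2\|z^-_{S^c}\|^2=-s^2\big(\tfrac12-\|z^-_S\|^2\big).$$
Expanding $e^2=\|\lambda-w-sz\|^2$ now gives
$$e^2\ge(\|\lambda\|-sa)^2+s^2\big(\tfrac12-a^2+\|z^-_S\|^2\big). \tag{12}$$

Let $h=HH^T\hat\lambda/b$, so that $\hat\lambda^Th=b$. Write $(a,b)=\rho(\cos\vartheta,\sin\vartheta)$ with $\rho>0$ and $\vartheta\in(0,\pi)$. The vector $g=z\cos\vartheta+h\sin\vartheta$ is the image under $[Z\ H]$ of a unit vector. Since $\hat\lambda\ge0$, we have $\rho=\hat\lambda^Tg\le\|g_S^+\|$. Hence
$$a^2+b^2\le\tfrac12-\|g^+_{S^c}\|^2. \tag{13}$$
Dropping $\|z_S^-\|^2$ from (12) and minimizing over $s$ gives $e^2\ge(1-2a^2)\|\lambda\|^2\ge2b^2\|\lambda\|^2$. This is the first claim.

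If $s=1$, then (12) and (13) give
$$e^2-b^2\ge\|z_S^-\|^2+\|g^+_{S^c}\|^2\ge\sum_i\min(z_i^-,g_i^+)^2.$$
By (6) and (7), the last sum is at least $\sin^3\vartheta/40$. Finally, $\rho\le1$ for large $n$, so $\sin\vartheta\ge b$. ∎

## 4 Stability of Gaussian DLCS

We first treat the LCP, then a single step of (1), and then whole trajectories.

### 4.1 Solvability of the LCP

**Lemma 3.** *Suppose $\sigma_F\ne\sqrt2$. There is a constant $L$ such that w.h.p.*
$$\|\lambda\|\le\|w-\lambda\|\le L\|x\|\quad\text{whenever }\lambda\in\mathrm{SOL}(Dx,F),\ w=Dx+F\lambda. \tag{14}$$
*In particular, $F$ is an R$_0$-matrix. If $\sigma_F<\sqrt2$, then w.h.p. $F$ is also a Q-matrix, and $\Psi_{1,0,0}$ is proper with degree $\pm1$.*

*Proof.* Let $\mathcal I\subset[0,\infty)\setminus\{\sqrt2\}$ be compact. We claim that w.h.p.
$$\|w-\lambda-\sigma G_F\lambda\|\ge c\|w-\lambda\| \tag{15}$$
for all $\sigma\in\mathcal I$ and all complementary $\lambda,w$. Apply Lemma 1 with $N=1$, $P_1=0$ and $Y_1=0$. In the second block use the columns $p=w-\lambda$ and $y=(0,\sigma\lambda)$, with $\|p\|=1$.

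Suppose there is an auxiliary solution. If $\|y\|\to0$, then (9) gives $\|p\|\to0$, which is false. Otherwise put $e=\lim\|p-\zeta\|/\|y\|$ and $b=\lim\|(H^\lambda)^T\hat\lambda\|$. Inequality (9) gives $e\le b$, and Lemma 2(b) gives $b^2+b^3/40\le e^2$. Thus $e=0$. By (10), $\|\lambda\|/\|y\|\to1/\sqrt2$, so $\sigma\to\sqrt2$. This contradiction proves (15).

Taking $\sigma=\sigma_F$ gives (14), because $\|D\|$ is bounded w.h.p. If $\sigma_F<\sqrt2$, take $\mathcal I=[0,\sigma_F]$. Then $v\mapsto v^--Fv^+$ is homotopic to $v\mapsto-v$ through proper maps. It is therefore onto, so $F$ is a Q-matrix. Scaling $D$ and $G_F$ to zero likewise joins $\Psi_{1,0,0}$ to $(x,v)\mapsto(x,-v)$ through proper maps. ∎

### 4.2 A One-Step Estimate

Fix $L$ as in Lemma 3, and fix $B\ge1$ such that $\|G_1\|,\|G_2\|\le B$ w.h.p. For vectors $x\neq0$, $\lambda$, $w$ and $x_{\rm new}$, put
$$y_1=(\sigma_Ax,\sigma_C\lambda),\quad y_2=(\sigma_Dx,\sigma_F\lambda),\quad p_1=\frac{x_{\rm new}}{\|y_1\|},\quad p_2=\frac{w-\lambda}{\|y_2\|}.$$
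Call $(x,\lambda,w,x_{\rm new})$ a *candidate step* if $\lambda,w$ are complementary, $\|\lambda\|\le L\|x\|$, and $\|p_j\|\le B$. Its *columns* in block $j$ are $p_j$ and $\hat y_j$. This definition does not involve the random matrices. W.h.p., every step of (1) from a nonzero state is a candidate step with $p_j=G_j\hat y_j$ for $j=1,2$.

**Lemma 4.** *Suppose an auxiliary solution contains the columns of a candidate step. Put $b=\lim\|(H^x)^T\hat x\|\in[0,1]$ and $e_j=\lim\|p_j-\zeta_j\|$. Then*
$$e_1^2\le b^2-cb^3,\qquad e_2\le Mb,$$
*where $c$ and $M$ depend only on $L$, $\kappa$ and the parameters in (2).*

*Proof.* Write $\hat y_j=(\hat x\cos\phi_j,\hat\lambda\sin\phi_j)$ with $\phi_j\in[0,\pi/2]$, and use the same symbols for the limiting angles. Put
$$b_j=\lim\|(H_j^x)^T\hat x\|,\qquad b_j'=\lim\|(H_j^\lambda)^T\hat\lambda\|,\qquad b'^2=b_1'^2+b_2'^2.$$
Then $b^2=b_1^2+b_2^2$. Inequality (9) and Lemma 2(b) give
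$$\nu_je_j\le b_j\cos\phi_j+\nu b_j'\sin\phi_j,\qquad b'^2+b'^3/40\le e_2^2. \tag{16}$$
The bound $\|\lambda\|\le L\|x\|$ keeps $\sin\phi_2$ bounded away from one. Since $b'\le e_2$, the case $j=2$ of (16) yields $e_2\le Mb$.

Apply the Cauchy–Schwarz inequality to the first part of (16) and add over $j$. This gives $e_1^2+\kappa e_2^2\le b^2+\kappa b'^2$. Moreover, $e_2^2-b'^2$ is at least $3e_2^2/4$ when $b'\le e_2/2$, and at least $e_2^3/320$ otherwise. As $e_2\le M$, we obtain
$$b^2-e_1^2\ge\kappa(e_2^2-b'^2)\ge ce_2^3. \tag{17}$$

Suppose now that $e_2\le1/2$. By (10), $\lim\|p_2^-\|\ge1/\sqrt2-1/2>1/5$. Thus $\|\lambda\|\ge\sigma_D\|x\|/5$ for large $n$, and $\cos\phi_1\le\chi$ for a constant $\chi<1$.

Fix $\delta\in(0,1/2]$ with $\chi+\nu\delta<1$. If $e_2\ge\delta b$, then (17) proves the lemma. If $e_2<\delta b$, then $e_2\le1/2$, and (16) gives $e_1\le(\chi+\nu\delta)b$. This also proves the lemma, since $b\le1$. ∎

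### 4.3 The Perron–Frobenius Theorem

**Theorem 2.** *Consider the DLCS (1) with data (2) and $\sigma_F<\sqrt2$. For every $\epsilon\in(0,1)$ there is an integer $T$, independent of $n$, such that the following hold w.h.p.*

*(i) $F$ is a Q-matrix and an R$_0$-matrix, and no trajectory with $x_0\ne0$ reaches the origin.*

*(ii) There are a unit vector $x_*$, a vector $\lambda_*\in\mathrm{SOL}(Dx_*,F)$ and a number $r_*>0$ such that*
$$Ax_*+C\lambda_*=r_*x_*,\qquad |r_*-r|\le\epsilon.$$

*(iii) Every trajectory with $x_0\ne0$ satisfies, for all $k\ge T$,*
$$\left\|\frac{x_k}{\|x_k\|}-x_*\right\|\le\epsilon,\qquad\left|\frac{\|x_{k+1}\|}{\|x_k\|}-r\right|\le\epsilon.$$

*Proof.* *Step 1: trajectories do not vanish.* Apply Lemma 1 to the candidate steps with $x_{\rm new}=0$. An auxiliary solution would have $e_1=\lim\|\zeta_1\|=1$, whereas Lemma 4 gives $e_1<1$. Together with Lemma 3, this proves (i).

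*Step 2: the errors decay along a trajectory.* A *chain* is a sequence of candidate steps $(x_k,\lambda_k,w_k,x_{k+1})$, $0\le k\le T$. Let $\mathcal S_n$ consist of the tuples, with $N=2(T+1)$, formed from pairs of chains for which
$$\big|\|x_{T+1}\|/\|x_T\|-r\big|>\epsilon\quad\text{or}\quad\|\hat x_T-\hat x_T'\|>\epsilon. \tag{18}$$
Primes refer to the second chain. We show that there is no auxiliary solution if $T$ is large.

Suppose there is one. For either chain, let $b(k)$ and $e_j(k)$ be the quantities of Lemma 4 at step $k$. The column $p_1$ at step $k<T$ has direction $\hat x_{k+1}$. Lemmas 2(a) and 4 therefore give
$$b(k+1)^2\le e_1(k)^2\le b(k)^2-c\,b(k)^3. \tag{19}$$
As long as $b(k+1)>0$, this implies $1/b(k+1)\ge1/b(k)+c/2$. Hence $b(k)=O(1/(k+1))$. By Lemma 4, both $e_1(k)$ and $e_2(k)$ are $O(1/T)$ for $T/2\le k\le T$.

For these $k$, let $\approx$ mean that the difference is $O(1/T)$ in the limit $n\to\infty$, with a constant independent of $T$. For vectors the difference is measured in norm.

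*Step 3: the growth factor.* By (10), $\|p_1\|\approx1$ and $\|p_2^-\|^2\approx1/2$. Since $\|\lambda_k\|/\|x_k\|\le L$, the second relation reads
$$(2-\sigma_F^2)\,\frac{\|\lambda_k\|^2}{\|x_k\|^2}\approx\sigma_D^2. \tag{20}$$
Thus $\|\lambda_k\|/\|x_k\|\approx\ell$, and the first relation gives $\|x_{k+1}\|/\|x_k\|\approx r$. This excludes the first alternative in (18) for large $T$.

*Step 4: alignment.* Put
$$u_k=\lim\hat x_k^T\hat x_k',\qquad v_k=\lim\hat\lambda_k^T\hat\lambda_k',\qquad\alpha_1=\frac{\sigma_C^2\ell^2}{r^2}\in(0,1),\qquad\alpha_2=\frac{\sigma_F^2}{2}\in[0,1).$$
By Step 3, $\hat y_j\approx(\sqrt{1-\alpha_j}\,\hat x_k,\sqrt{\alpha_j}\,\hat\lambda_k)$ in both chains. Also $\hat x_{k+1}\approx\zeta_1$ and $\hat\lambda_k\approx\sqrt2\,\zeta_2^-$. Hence (10) and (11) give
$$u_{k+1}\approx(1-\alpha_1)u_k+\alpha_1v_k,\qquad v_k\approx K\big((1-\alpha_2)u_k+\alpha_2v_k\big).$$
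Since $K(t)\ge t$ and $\alpha_2<1$, the second relation implies $v_k\ge u_k-O(1/T)$. Since $K$ is nondecreasing and Lipschitz, it then implies $v_k\ge K(u_k)-O(1/T)$. Therefore
$$u_{k+1}\ge u_k+\alpha_1\big(K(u_k)-u_k\big)-M/T. \tag{21}$$

Put $\bar u=1-\epsilon^2/2$ and $\Delta=\alpha_1(K(\bar u)-\bar u)/2>0$, and take $T$ with $M/T\le\Delta$. If $u_k\le\bar u$, then (21) gives $u_{k+1}\ge u_k+\Delta$. The right side of (21) is nondecreasing in $u_k$, so $u_k\ge\bar u$ gives $u_{k+1}\ge\bar u+\Delta$. Consequently $u_T>\bar u$ when $T$ is large. This excludes the second alternative in (18).

By Lemma 1, w.h.p. no pair of nonzero trajectories satisfies (18). Time shifts of trajectories are again trajectories. On this single event, we therefore have
$$\big|\|x_{k+1}\|/\|x_k\|-r\big|\le\epsilon,\qquad\|\hat x_k-\hat x'_{k'}\|\le\epsilon \tag{22}$$
for all pairs of nonzero trajectories and all $k,k'\ge T$.

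*Step 5: the invariant ray.* By (i), the map $\Psi_{0,1,1}$ is proper. If it were onto, every nonzero state would have a nonzero predecessor under (1). A unit vector and its negative would then both occur at time $T$ of some trajectory, contrary to (22). Hence
$$\deg\Psi_{0,1,1}=0. \tag{23}$$
By Lemma 3, $\deg\Psi_{1,0,0}=\pm1$. So $\Psi_{t,1-t,1-t}$ has a zero $(x,v)\ne0$ for some $t\in(0,1)$. The R$_0$ property forces $x\ne0$. After normalization we obtain $x_*$ and $\lambda_*$, with $r_*=t/(1-t)$. Applying (22) with the trajectory $r_*^kx_*$ proves (ii) and (iii). ∎

### 4.4 The Stability Threshold

**Theorem 3.** *Consider the DLCS (1) with data (2).*

*(i) If $\sigma_F<\sqrt2$ and $r<1$, then it is w.h.p. exponentially stable. More precisely, for each $\mu>r$ there is $M$, independent of $n$, such that w.h.p. all trajectories satisfy $\|x_k\|\le M\mu^k\|x_0\|$.*

*(ii) If $\sigma_F<\sqrt2$ and $r>1$, then w.h.p. every trajectory with $x_0\ne0$ diverges exponentially.*

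*(iii) If $\sigma_F>\sqrt2$, then there is $T$ such that w.h.p. every trajectory with $x_0\neq0$ reaches, within $T$ steps, a state at which the LCP has no solution. In particular, $F$ is not a Q-matrix.*

*Proof.* Parts (i) and (ii) follow from Theorem 2. In (i), the growth during the first $T$ steps is bounded by a constant because of (14).

For (iii), observe that (14), Lemma 4 and the nonvanishing argument in Step 1 remain valid. So does the derivation of (20), applied to the set of all chains. But (20) is impossible for large $T$ when $\sigma_F^2>2$. Lemma 1 shows that w.h.p. no chain satisfies (1). ∎

Theorem 2 also bears on verification. For these systems, the ratio $\|x_{T+1}\|/\|x_T\|$ along any one nonzero trajectory is within $2\epsilon$ of the largest asymptotic growth factor of all trajectories. Away from $r=1$, the existence of one nonzero convergent trajectory is w.h.p. equivalent to strong exponential stability.

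## 5 LCS and DLCS Stability

Throughout this section $\sigma_F<\sqrt2$. For a damping constant $a>0$, consider the LCS
$$\dot x=(A-aI)x+C\lambda,\qquad0\le\lambda\perp Dx+F\lambda\ge0, \tag{24}$$
and the time-stepping scheme of [17, 18],
$$\begin{aligned}x_{k+1}&=x_k+h\big[(A-aI)\big((1-\theta)x_k+\theta x_{k+1}\big)+C\lambda_{k+1}\big],\\ 0&\le\lambda_{k+1}\perp Dx_{k+1}+F\lambda_{k+1}\ge0,\end{aligned} \tag{25}$$
where $\theta\in[0,1]$ and $h>0$. Stability of both will follow from a gain estimate whose constant does not depend on the horizon.

### 5.1 A Gain Estimate

**Lemma 5.** *Let $0<\gamma<1/r$. There is $M_\gamma$ such that, for each fixed $N$, the following holds w.h.p. Suppose $X$ and $\Lambda$ have $N$ columns, $[\Lambda]_t\in\mathrm{SOL}(D[X]_t,F)$ for every $t$, and*
$$X=X_0+AX\Gamma_A+C\Lambda\Gamma_C,\qquad\|\Gamma_A\|,\|\Gamma_C\|\le\gamma.$$
*Then $\|X\|_F\le M_\gamma\|X_0\|_F$.*

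*Proof.* Apply Lemma 1 to the tuples
$$P_1=X-X_0,\quad Y_1=(\sigma_AX\Gamma_A,\sigma_C\Lambda\Gamma_C),\quad P_2=W-\Lambda,\quad Y_2=(\sigma_DX,\sigma_F\Lambda).$$
Here $\|X\|_F=1$, $\|X_0\|_F\le\delta$, $\|\Gamma_A\|,\|\Gamma_C\|\le\gamma$, $\|W-\Lambda\|_F\le L$, and corresponding columns of $\Lambda,W$ are complementary. It suffices to exclude auxiliary solutions for some $\delta>0$ independent of $N$.

In an auxiliary solution, let $e_j$, $b_j$ and $b'_j$ be the limiting Frobenius norms of $P_j-Z_j|Y_j|$, $(H_j^x)^TX$ and $(H_j^\lambda)^T\Lambda$. Combining (9) and Lemma 2 over the columns gives
$$e_1\le\gamma(\sigma_Ab_1+\nu\sigma_Cb_1'),\qquad\nu e_2\le\sigma_Db_2+\nu\sigma_Fb_2',$$
$$b_1^2+b_2^2\le(e_1+\delta)^2,\qquad b_1'^2+b_2'^2\le e_2^2/2.$$
We have $\sigma_A^2+\sigma_C^2\ell^2=r^2$ and $\sigma_D^2+\sigma_F^2\ell^2=2\ell^2$. The Cauchy–Schwarz inequality therefore yields
$$\frac{e_1^2}{\gamma^2r^2}+\frac{\kappa e_2^2}{2\ell^2}\le\sum_j\Big(b_j^2+\frac{\kappa b_j'^2}{\ell^2}\Big)\le(e_1+\delta)^2+\frac{\kappa e_2^2}{2\ell^2}.$$
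Thus $e_1=O(\delta)$. Since $\sigma_F<\sqrt2$, the bound on $\nu e_2$ then gives $e_2=O(\delta)$. These constants do not depend on $N$.

Let $s=\lim\|\Lambda\|_F$. By (10), $s\le e_2+\sqrt{(\sigma_D^2+\sigma_F^2s^2)/2}$. The square root is a contraction in $s$ with fixed point $\ell$, so $s\le\ell+O(\delta)$. Finally,
$$1\le\delta+e_1+\gamma\sqrt{\sigma_A^2+\sigma_C^2s^2}\le\gamma r+O(\delta),$$
which is false for small $\delta$. ∎

### 5.2 Equivalence of the Thresholds

**Theorem 4.** *Fix $\theta\in[0,1]$ and $h>0$ such that*
$$h\,\big(\max(r,a)-\theta a\big)<1. \tag{26}$$
*Then w.h.p. every state has a successor under (25), and the following hold.*

*(i) If $r<a$, both (24) and (25) are exponentially stable.*

*(ii) If $r>a$, both (24) and (25) have an exponentially growing trajectory.*

*Proof.* Put $\gamma_0=h/(1+\theta ha)$. By (26), $\gamma_0r<1$. Lemma 5 with $N=1$ and $X_0=0$, together with the R$_0$ property, shows that $\Psi_{1,t\theta\gamma_0,t\gamma_0}$ is proper for all $t\in[0,1]$. Hence
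$$\deg\Psi_{1,\theta\gamma_0,\gamma_0}=\pm1. \tag{27}$$
This map is therefore onto, so (25) is solvable for every $x_k$.

*Stability of the scheme.* Let $r<a$, and put $q=(1-(1-\theta)ha)/(1+\theta ha)$. Then $q\in(0,1)$ by (26), and $\gamma_0/(1-q)=1/a$. The recursion is
$$x_k=qx_{k-1}+\gamma_0\big[A((1-\theta)x_{k-1}+\theta x_k)+C\lambda_k\big].$$
Take $X=[x_1\cdots x_N]$ and $\Lambda=[\lambda_1\cdots\lambda_N]$. Let $\Gamma_C$ have entries $\gamma_0q^{k-j}$ for $j\le k$ and zero otherwise. Let $\Gamma_A=(\theta I+(1-\theta)S)\Gamma_C$, where $S$ shifts columns one place to the right. Both matrices have norm at most $1/a$.

The identity in Lemma 5 holds with $[X_0]_k=q^{k-1}(qx_0+\gamma_0(1-\theta)Ax_0)$. It follows that $\sum_{k=1}^N\|x_k\|^2\le M\|x_0\|^2$, with $M$ independent of $N$. Fix $N\ge4M$. Every trajectory halves its norm within $N$ steps and stays below $\sqrt M\|x_0\|$ meanwhile. Repeating the argument gives exponential stability.

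*Stability of the LCS.* Let $r<a$, and consider a solution on $[0,\tau]$ with $\|x(0)\|=1$. Put $f=Ax+C\lambda$. By (14) and Gronwall's inequality, $x$, $\dot x$ and $f$ are essentially bounded by a constant depending on $\tau$ but not on $n$. The $O$-terms below may depend on $\tau$.

Put $\delta=\tau/N$, and choose independent uniform times $t_k\in[k\delta,(k+1)\delta)$ for $0\le k<N$. Let $\Gamma_{jk}=\delta e^{-a(k-j)\delta}$ for $j<k$ and zero otherwise, so that $\|\Gamma\|\le1/a$. Variation of constants gives
$$x(t_k)=e^{-ak\delta}x(0)+\sum_{j<k}\Gamma_{jk}\,\mathbb Ef(t_j)+O(\delta),$$
where the expectation is over the sampling times. By independence, $\sum_j\Gamma_{jk}(f(t_j)-\mathbb Ef(t_j))$ has mean square $O(\delta)$. We can therefore choose times at which complementarity holds and for which the sampled matrices $X,\Lambda$ satisfy
$$\delta\|X-AX\Gamma-C\Lambda\Gamma\|_F^2\le1/a+O(\delta).$$
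Lemma 5 gives
$$\int_0^\tau\|x\|^2dt=\delta\|X\|_F^2+O(\delta)\le M_{1/a}^2/a+O(\delta).$$
Put $M=M_{1/a}^2/a+1$ and $\tau=4M+1$, and then fix $N$ so large that the integral is at most $M$. Every such solution has $\|x(t)\|\le1/2$ at some $t\in[1,\tau]$. Restarting at that time, and using Gronwall's inequality between restarts, completes (i).

*Instability.* Let $r>a$, and apply Theorem 2 with $\epsilon<r-a$. Then $e^{(r_*-a)t}(x_*,\lambda_*)$ is a growing solution of (24).

By Theorem 2(i) and (iii), $\Psi_{t,1,1}$ is proper for $t\in[0,a]$. So (23) implies $\deg\Psi_{1,1/a,1/a}=0$. For $z\ge1$, put
$$\alpha(z)=\frac{h(1-\theta+\theta z)}{z-1+ha(1-\theta+\theta z)},\qquad\alpha'(z)=\frac{hz}{z-1+ha(1-\theta+\theta z)}.$$
This path starts at $(1/a,1/a)$ and tends to $(\theta\gamma_0,\gamma_0)$ as $z\to\infty$. By (27), the degrees at its ends differ. Hence $\Psi_{1,\alpha(z),\alpha'(z)}$ has a zero $(x,v)$ with $x\ne0$ for some $z\in(1,\infty)$. Substitution shows that $(x_k,\lambda_k)=z^k(x,v^+)$ solves (25). ∎

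## 6 Conclusions & Future Work

A large Gaussian DLCS has, up to any fixed tolerance, one growth factor and one limiting direction, shared by all of its nonzero trajectories. This gives the exact stability threshold throughout the range $\sigma_F<\sqrt2$, including the part where $F$ is not a P-matrix. The LCS and its time-stepping schemes share the threshold $r=a$ under the dimension-independent condition (26).

The results are asymptotic, and several questions remain.

- The proof gives no useful bound on the dimension at which the behavior sets in. It does not decide the critical cases $r=1$, $r=a$ and $\sigma_F=\sqrt2$.
- The coefficients are independent and Gaussian. Mechanical models suggest allowing correlations between $C$ and $D^T$, and between $F$ and $F^T$.
- For the LCS we obtain the threshold but not the full phase portrait. When solutions are unique the flow is invertible, so it cannot send all directions into one narrow cone.
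- It remains to determine how much of the stable region $r<1$ the quadratic Lyapunov functions of [18] can certify.

## Appendix A: Proof of the Comparison Inequality

### A.1 Symmetric Overlaps

**Lemma 6.** *Let $\mathcal C$ be a finite set of tuples as in Theorem 1, and let $\xi>0$. There is a random function $g$ on $\mathcal C$ with $\mathbb E\max|g|\le M\sqrt{\log(2\,\#\mathcal C)}$, where $M$ depends only on $\xi,N,B$, such that*
$$\mathbb E\iint\|Y_j^TY_j'-Y_j'^TY_j\|_F\,d\mu_g\,d\mu_g\le\xi,\qquad j=1,2,$$
*for every probability measure $\mu$ on $\mathcal C$. Primes refer to the second sample.*

*Proof.* Fix $j,t,t'$. For $s\in\mathcal C$, put $z(s)=([Y_j]_t+\mathrm i[Y_j]_{t'})/(2B)$, and let $\omega=z(s)^*z(s')$. The $(t,t')$ entry of $Y_j^TY_j'-Y_j'^TY_j$ is $4B^2\operatorname{Im}\omega$.

Fix $\delta>0$. Every nonreal number has a positive integer power with negative real part. By compactness, there are $l_0$ and $\delta'>0$ such that
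$$|\omega|\le1,\ |\operatorname{Im}\omega|\ge\delta\quad\Longrightarrow\quad\min_{1\le l\le l_0}\operatorname{Re}\omega^l\le-\delta'.$$
Now $\operatorname{Re}\omega^l$ is the real inner product of $z(s)^{\otimes l}$ and $z(s')^{\otimes l}$. Extend these tensors to unit vectors by adding a separate coordinate for each $s$. This preserves inner products when $s\ne s'$, and $\omega$ is real when $s=s'$.

Apply Proposition 1 to these unit vectors with $\epsilon=\min(\delta',\delta/l_0)$. Do so independently for every $j,t,t',l$, and let $g$ be the sum of the resulting functions. Each conclusion persists for the sum, because the other summands can be conditioned on and absorbed into $\mu$. Thus $|\operatorname{Im}\omega|\ge\delta$ with probability at most $\delta$, and a small $\delta$ gives the required estimate. The bound on $\mathbb E\max|g|$ is the usual bound for a finite Gaussian maximum. ∎

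### A.2 Proof of Theorem 1

*Step 1: smoothing.* It suffices to prove (8) with error $O(\eta)$, where the constant does not depend on $\eta$. Replace $\mathcal S$ by an $\eta$-net contained in it. This raises the left side by $O(\eta)$ and cannot lower the right side. We may therefore assume $\log\#\mathcal S\le c_0n$, where $c_0>0$ is independent of $n$ and $\mathcal S$.

Put $\beta=c_0/\eta$, and define
$$\rho(u)=\sqrt{\|u\|^2+\eta^2},\qquad\Phi(a)=\eta\log\sum_{j,t}e^{a_{jt}/\eta},\qquad\operatorname{smin}_{\mathcal C}E=-\frac1{\beta n}\log\sum_{s\in\mathcal C}e^{-\beta nE(s)}.$$
These approximate the norm, the maximum and the minimum over $\mathcal C\subseteq\mathcal S$ within $O(\eta)$. For $R=(R_1,R_2)$ and $a\in\mathbb R^{2\times N}$, let
$$\mathcal E(R,a)=\Phi\big((\rho([R_j]_t)-a_{jt})_{j,t}\big).$$
This function is nonincreasing in $a$. Its gradient in $R_j$ is $U_j=V_j\Pi_j$, where $[V_j]_t=\nabla\rho([R_j]_t)$ and $\Pi_j=\operatorname{diag}_t(\partial_{jt}\Phi)$. The columns of $V_j$ have norm at most one. Both $V_j$ and $\Pi_j$ are bounded Lipschitz functions of $(R,a)$, with constants independent of $n$.

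*Step 2: replacing a small part of $G$.* In this step $H_j$ has $N$ columns. Put $\omega_{jt}=\|H_j^T[Y_j]_t\|$, and write $GY$ and $Z|Y|$ for the pairs indexed by $j$. We claim that, for each sufficiently small fixed $\delta>0$,
$$\mathbb E\operatorname{smin}_{\mathcal S}\mathcal E(R-\sqrt\delta\,GY,a)\ge\mathbb E\operatorname{smin}_{\mathcal S}\mathcal E(R-\sqrt\delta\,Z|Y|,\,a+\sqrt\delta\,\omega)-\delta\eta-o(1), \tag{28}$$
uniformly over deterministic functions $R(s),a(s)$ of $s\in\mathcal S$.

Partition $\mathcal S$ into a bounded number of classes so that, within each class, the $N\times N$ matrices $|Y_j|$, $V_j^TV_j$ and $\Pi_j$ vary by at most $\sqrt\delta$. Here $V_j$ and $\Pi_j$ are evaluated at $(R(s),a(s))$. Fix a class $\mathcal C$, and let $Q_j$ be the value of $V_j^TV_j$ at one of its members. The diagonal entries of $Q_j$ are at most one, so
$$v_{jt}:=[Y_j]_t^TH_j[Q_j^{1/2}]_t\le\omega_{jt}.$$
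Take $g$ from Lemma 6 with $\xi=\sqrt\delta$, independently of the matrices. For $\tau\in[0,1]$, put
$$E_\tau=\mathcal E\Big(R-\sqrt{\delta\tau}\,GY-\sqrt{\delta(1-\tau)}\,Z|Y|,\ a+\sqrt{\delta(1-\tau)}\,v\Big),$$
$$f(\tau)=\mathbb E\operatorname{smin}_{\mathcal C}\big(E_\tau-g/(\beta n)\big).$$

For two tuples $s,s'$, corresponding rows of the random parts of $R_j$ have cross-covariance
$$\frac{\delta}{m_j}\big(\tau Y_j^TY_j'+(1-\tau)|Y_j||Y_j'|\big).$$
This does not depend on $\tau$ when $s=s'$. The random parts of $a_{jt}(s)$ and $a_{jt'}(s')$ have covariance $\delta(1-\tau)m_j^{-1}(Q_j)_{tt'}(Y_j^TY_j')_{tt'}$. Gaussian integration by parts therefore gives
$$f'(\tau)=\sum_j\frac{\beta\delta n}{2m_j}\,\mathbb E\,\mathcal D_j+O(1/n), \tag{29}$$
where, suppressing the index $j$,
$$\mathcal D=\langle U^TU',\,Y^TY'-|Y||Y'|\rangle+\langle\Pi Q\Pi,\,Y^TY\rangle-\langle\Pi Q\Pi',\,Y^TY'\rangle.$$
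The expectation includes two independent samples $s,s'$ from the measure on $\mathcal C$ proportional to $e^{-\beta nE_\tau+g}$. The matrices $U,\Pi$ are now evaluated at the interpolated arguments. The term $O(1/n)$ comes from the second derivatives of $\mathcal E$ in $a$.

Let $\Omega=1+\sum_j(\|G_j\|+\|Z_j\|+\|H_j\|)$, which has bounded expectation. The interpolation moves the arguments of $\mathcal E$ by $O(\sqrt\delta\,\Omega)$. By the choice of the classes, both $\Pi Q\Pi$ and $\Pi Q\Pi'$ equal $\frac12(U^TU+U'^TU')$ up to $O(\sqrt\delta\,\Omega)$. Likewise, both $Y^TY$ and $|Y||Y'|$ equal $\frac12(Y^TY+Y'^TY')$ up to $O(\sqrt\delta)$. Substituting and separating symmetric from skew-symmetric parts gives
$$\begin{aligned}4\mathcal D={}&\big\langle(U-U')^T(U-U'),\,(Y-Y')^T(Y-Y')\big\rangle\\&+\big\langle U^TU'-U'^TU,\;Y^TY'-Y'^TY\big\rangle+O(\sqrt\delta\,\Omega).\end{aligned}$$
The first term is an inner product of positive semidefinite matrices, so it is nonnegative. The second has expected absolute value $O(\sqrt\delta)$ by Lemma 6, applied conditionally on $G,Z,H$. Hence $f'(\tau)\ge-M\delta^{3/2}-O(1/n)$, where $M$ does not depend on $\delta$. For small $\delta$, this gives $f(1)\ge f(0)-\delta\eta-o(1)$.

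Removing $g$ changes $f$ by $O(n^{-1/2})$. Replacing $v$ by $\omega$ and $\mathcal C$ by $\mathcal S$ can only lower the soft minimum at $\tau=0$. Thus, for every class, $\mathbb E\operatorname{smin}_{\mathcal C}E_1$ is at least the right side of (28). Finally,
$$\operatorname{smin}_{\mathcal S}E_1\ge\min_{\mathcal C}\operatorname{smin}_{\mathcal C}E_1-O(1/n),$$
and each of these boundedly many class values has variance $O(1/n)$. This proves (28).

*Step 3: iteration.* Choose $\delta=1/q$ with $q$ a large integer. Write $G_j=\sqrt\delta\sum_{l=1}^qG_j^{(l)}$ using independent copies of $G_j$. Apply (28) to these copies one at a time, conditioning on all the other matrices. The total loss is $\eta+o(1)$.

At the end, $G_j$ has been replaced by $Z_j=\sqrt\delta\sum_lZ_j^{(l)}$, acting on $|Y_j|$. The accumulated second argument of $\mathcal E$ is
$$a_{jt}=\sqrt\delta\sum_{l=1}^q\big\|(H_j^{(l)})^T[Y_j]_t\big\|\le\big\|H_j^T[Y_j]_t\big\|,\qquad H_j=[H_j^{(1)}\cdots H_j^{(q)}].$$
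Using monotonicity in $a$ and undoing the smoothing proves (8) with $N'=qN$. ∎
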